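# A sharp positive threshold in the Kuratowski criterion for Levitin–Polyak well-posedness of vector quasi-equilibrium problems with monotone quasi-analytic principal part

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Wang and Wu proved that, under continuity assumptions, a vector quasi-equilibrium problem with functional constraints is generalized Levitin–Polyak well-posed exactly when its approximate solution sets $T(\varepsilon)$ are nonempty and their Kuratowski measure $\alpha(T(\varepsilon))$ tends to zero. We strengthen both implications for a class of problems in reflexive spaces with finitely many criteria and inequality constraints. Up to completely continuous terms, the data are monotone, convex, and quasi-analytic near the solutions. The constraint map is bounded on bounded sets and satisfies Slater-type conditions. For this class the limit condition follows from $\alpha(T(\varepsilon_0))<2\rho$ at one tolerance, where $\rho$ is a regularity radius of the data. Conversely, under strict complementarity, well-posedness forces $\alpha(T(\varepsilon))=O(\varepsilon^{1/N})$ for an even integer $N$. The constant 2 is optimal, and both results fail in every Denjoy–Carleman class with log-convex weight that is not quasi-analytic.

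## 1. Introduction

Well-posedness asks that approximate solutions of a problem accumulate at exact ones. The notion is due to Tykhonov [1], and Levitin and Polyak [2] adapted it to approximations that violate the constraints slightly. Furi and Vignoli [3] characterized well-posedness by the Kuratowski measure of noncompactness. Functional constraints were incorporated in [4, 5], and equilibrium problems were treated in [6, 7].

For vector quasi-equilibrium problems with functional constraints, Peng, Wang and Wu [8, Theorem 3.2] showed, under completeness and continuity assumptions, that generalized type I Levitin–Polyak (LP) well-posedness is equivalent to
$$T(\varepsilon)\ne\emptyset\quad(\varepsilon>0),\qquad \alpha_0:=\lim_{\varepsilon\downarrow0}\alpha(T(\varepsilon))=0. \tag{1.1}$$
Related work weakens the continuity assumptions or treats bilevel and split models [9, 10, 11]. The measure-of-noncompactness criteria that we know in this literature retain the limit zero and give no rate of decay.

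Under hypotheses (H1)–(H5) below, with a quasi-analytic weight, we obtain the following results.

- The number $\alpha_0$ is $0$, is $\infty$, or is at least $2\rho(x)$ for some solution $x$, where $\rho(x)>0$ is a regularity radius. Thus zero in (1.1) can be replaced by a positive threshold (Theorem 3.1).
- For a polynomial principal part and completely continuous constraints, the threshold is infinite. Boundedness of one set $T(\varepsilon_0)$ then replaces the limit in (1.1), although the space is infinite-dimensional (Corollary 3.1).
- Under strict complementarity, (1.1) improves itself to a power rate. The exponent is exact if the principal part has the form $\Phi(y)-\Phi(x)$ and the active inequalities of the constraint map are completely continuous (Theorem 4.1).

Solutions need not be unique, the cone and the constraint set may move, and the completely continuous terms may be nonsmooth and nonmonotone. The class is nevertheless narrower than that of [8]. The examples in Section 4 show that neither improvement holds in the generality of that paper.

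The underlying idea goes back to Rockafellar's faithfully convex functions [12]: an analytic convex function that is affine on a segment is affine on the whole line. A related infinite-dimensional fact is that polynomial norms are uniformly convex of power type [13]. We use an asymptotic form of this principle, together with a higher-order version of the Legendre condition for quadratic forms [14, 15]. Unlike the Łojasiewicz–Simon inequalities in [16, 17], our power estimate requires no Fredholm hypothesis. We also borrow Minty's linearization, Mazur's selection argument, the transportation formula for monotone operators [18], and the antipodal argument that computes the Kuratowski measure of a sphere [19].

## 2. Preliminaries

Let $X$ be an infinite-dimensional real reflexive Banach space, with closed balls $B(x,r)$. A map is *completely continuous* if it takes weakly convergent sequences to norm convergent ones.

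For $x\in X$, let $C(x)\subset\mathbb R^p$ be a pointed closed convex cone and let $e(x)\in\operatorname{int}C(x)$. Let $f:X\times X\to\mathbb R^p$, $S:X\to2^X$ and $g:X\to Z$, where $Z$ is a metric space with a nonempty closed subset $K$. Put
$$X_0=\{x:g(x)\in K\},\qquad X_2=\{x:x\in S(x)\}.$$
The problem is to find $x\in X_0\cap X_2$ such that
$$f(x,y)\notin-\operatorname{int}C(x)\qquad\text{for all }y\in S(x). \tag{VQEP}$$
An abstract set constraint is regarded as part of $S$. For $\varepsilon\ge0$ define
$$T(\varepsilon)=\{x\in X_2:\ d(g(x),K)\le\varepsilon,\ \ f(x,y)+\varepsilon e(x)\notin-\operatorname{int}C(x)\ \ \forall y\in S(x)\}.$$
This is the set $T_2(\varepsilon)$ of [8], and $\Omega=T(0)$ is the solution set. The measure $\alpha(V)$ is the infimum of all $D$ such that $V$ has a finite cover by sets of diameter at most $D$. It is infinite exactly when $V$ is unbounded.

**Definition 2.1** ([8]). (VQEP) is *generalized type I LP well-posed* if $\Omega\neq\emptyset$ and every sequence $x_n\in T(\varepsilon_n)$ with $\varepsilon_n\to0$ has a subsequence converging in norm to a point of $\Omega$. We abbreviate this to *well-posed*. The other three types are discussed in Remark 3.1.

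A *weight* is a nondecreasing log-convex sequence $m=(m_k)_{k\geq0}$ with $m_0=1$. It is *quasi-analytic* if $\sum_{k\ge1}m_{k-1}/(km_k)=\infty$. A map $U$ is *$m$-regular* on a set $V$ if it is $C^\infty$ near $V$ and, for some $H$,
$$\|D^kU(z)u^k\|\le H^{k+1}k!\,m_k\qquad(z\in V,\ \|u\|\le1,\ k\ge0).$$
The weight $m_k\equiv1$ is quasi-analytic. For this weight, a real-analytic map is regular on a small ball about each point, and a continuous polynomial is regular on every ball.

Our standing hypotheses are as follows.

**(H1)** The nonempty compact sets
$$\Lambda(x)=\{\lambda\in\mathbb R^p:\lambda\cdot v\ge0\ \ \forall v\in C(x),\ \ \lambda\cdot e(x)=1\}$$
satisfy $\Lambda(x_n)\to\Lambda(x)$ in the Hausdorff distance whenever $x_n\rightharpoonup x$.

**(H2)** $f=F+G$, where $F$ is $C^1$, $G$ is completely continuous, and $F(x,x)=G(x,x)=0$. For every $\lambda\in\bigcup_z\Lambda(z)$ and all $x,y$, the functions $\lambda\cdot f(x,\cdot)$ and $\lambda\cdot F(x,\cdot)$ are convex, and $\lambda\cdot(F(x,y)+F(y,x))\le0$.

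**(H3)** There are disjoint finite sets $I,J$, possibly empty, and functions
$$h_j(x,y)=c_j(y)+b_j(x,y),\qquad g_j(x)=h_j(x,x)\qquad(j\in I\cup J),$$
with $c_j$ convex and $C^1$ and $b_j$ completely continuous, such that for some $R\in(0,\infty]$
$$S(x)=\{y\in B(x,R):h_j(x,y)\le0\ \ \forall j\in I\},\qquad d(g(x),K)=\max\big(\{0\}\cup\{g_j(x):j\in J\}\big).$$
For $j\in I$, the function $h_j(x,\cdot)$ is convex. The map $S$ takes bounded subsets of $X_2$ to bounded sets, which is automatic if $R<\infty$.

**(H4)** For every $x\in X_2$ there is $y$ with $h_j(x,y)<0$ for all $j\in I$. Moreover, $d(z_n,X_2)\to0$ whenever $(z_n)$ is bounded and $\limsup g_j(z_n)\le0$ for all $j\in I$.

**(H5)** For a fixed weight $m$, the maps $A_i(z)=D_yF_i(z,z)\in X^*$ and the functions $c_j$ are $m$-regular on some ball about each point of $\Omega$.

The second part of (H4) holds if the $g_j$, $j\in I$, are convex and are all negative at one point. No qualification is imposed on the functional constraints. Any completely continuous $g$, with any closed $K$, fits (H3) with $c_j=0$ and $b_j(x,y)=d(g(x),K)$.

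Write $A=(A_1,\dots,A_p)$ and $A_\lambda=\sum_i\lambda_iA_i$. For $\lambda$ as in (H2),
$$\langle A_\lambda(x),y-x\rangle\le\lambda\cdot F(x,y)\le-\lambda\cdot F(y,x)\le\langle A_\lambda(y),y-x\rangle. \tag{2.1}$$
In particular, $A_\lambda$ is monotone.

**Definition 2.2.** For $x\in\Omega$, let $\Gamma(x)=\{j\in I\cup J:g_j(x)=0,\ c_j\not\equiv0\}$. The *regularity radius* $\rho(x)$ is the supremum of all $r>0$ such that $A$ and the $c_j$ with $j\in\Gamma(x)$ are $m$-regular on $B(x,r)$, and
$$c_j(z)-c_j(x)-Dc_j(x)(z-x)\le-g_j(x)\qquad(z\in B(x,r),\ j\notin\Gamma(x)). \tag{2.2}$$
Thus $0<\rho(x)\le\infty$. We put $\rho=\inf_{x\in\Omega}\rho(x)$, with $\inf\emptyset=\infty$.

We call $(x,\lambda,\mu)$ an *$\varepsilon$-triple* if $x\in X_2$, $d(g(x),K)\le\varepsilon$, $\lambda\in\Lambda(x)$, $\mu\in\mathbb R^I_+$, and
$$\ell(y):=\lambda\cdot f(x,y)+\sum_{j\in I}\mu_jh_j(x,y)\ge-\varepsilon\qquad(y\in B(x,R)). \tag{2.3}$$
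For a $0$-triple, taking $y=x$ gives $\mu_jg_j(x)=0$ for all $j\in I$.

Since $\ell$ is convex and $\ell(x)\le0$, (2.3) implies $\ell(y)\ge-\varepsilon(1+\|y-x\|/R)$ on all of $X$. By (2.1), every $\varepsilon$-triple therefore satisfies
$$\langle A_\lambda(y),y-x\rangle+\lambda\cdot G(x,y)+\sum_{j\in I}\mu_jh_j(x,y)\ge-\varepsilon\Big(1+\frac{\|y-x\|}R\Big)\qquad(y\in X). \tag{2.4}$$

**Lemma 2.1.**

(i) *A point lies in $T(\varepsilon)$ if and only if it is the first entry of an $\varepsilon$-triple.*

(ii) *Let $(x_n,\lambda_n,\mu_n)$ be $\varepsilon_n$-triples with $\varepsilon_n\to\varepsilon$ and $x_n\rightharpoonup x$. Then $x\in X_2$, $d(g(x),K)\le\varepsilon$, and $(\lambda_n,\mu_n)$ is bounded. Every cluster point $(\lambda,\mu)$ has $\lambda\in\Lambda(x)$. If $\varepsilon=0$, then $(x,\lambda,\mu)$ is a $0$-triple.*

*Proof.* (i) If $x\in T(\varepsilon)$, the convex set $f(x,S(x))+\varepsilon e(x)+C(x)$ misses $-\operatorname{int}C(x)$. Separation gives $\lambda\in\Lambda(x)$ with $\lambda\cdot f(x,\cdot)\ge-\varepsilon$ on $S(x)$. Moving the Slater point in (H4) towards $x$, we may take it in $B(x,R)$. The Lagrange multiplier theorem for convex programs then gives $\mu$. The converse is immediate.

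(ii) The $g_j$ are weakly sequentially lower semicontinuous, which gives the assertions about $x$. Those about $\lambda_n$ follow from (H1). Inserting a Slater point for $x$ into (2.4), written for the $n$th triple, shows that $(\mu_n)$ is bounded.

If $\varepsilon=0$, passing to the limit gives (2.4) for $(x,\lambda,\mu)$ with right side zero. Taking $y=x$ yields $\ell(x)=0$. For $v\in X$ and $0<s\le1$ we obtain
$$\ell(x+v)\ge s^{-1}\ell(x+sv)\ge s^{-1}\lambda\cdot F(x,x+sv)-\langle A_\lambda(x+sv),v\rangle .$$
The right side tends to zero as $s\downarrow0$. ∎

We use the Denjoy–Carleman theorem in the following form [20, Section 1.3]. If $m$ is quasi-analytic, a smooth function on $[0,1]$ with bounds $|\theta^{(k)}|\le H^{k+1}k!m_k$ and zero Taylor series at $0$ vanishes identically. If $m$ is not quasi-analytic, some nonzero, nonnegative, compactly supported smooth function on $\mathbb R$ satisfies such bounds.

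**Lemma 2.2.** *Let $m$ be quasi-analytic, and let $\theta_n$ be smooth maps from $[0,1]$ to a Banach space with $\|\theta_n^{(k)}\|\le H^{k+1}k!m_k$ for all $n,k$. Suppose that $\theta_n^{(k)}(0)\to0$ for every $k\ge0$, or that $\theta_n\to0$ pointwise on some $[0,s_0]$ with $s_0>0$. Then $\theta_n(1)\to0$.*

*Proof.* Composing $\theta_n$ with a unit functional that norms $\theta_n(1)$, we may assume it is real-valued. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging in $C^\infty[0,1]$. The limit satisfies the same bounds and has zero Taylor series at $0$, so it vanishes. ∎

**Lemma 2.3.** *Let $U:X\to X^*$ be monotone, and $L$-Lipschitz on $B(x,r)$. Let $z=\sum t_ia_i$ be a convex combination of points of $B(x,r/2)$, and suppose $\langle U(a_i)-U(a_l),a_i-a_l\rangle\le\eta$ for all $i,l$. Then*
$$\Big\|U(z)-\sum t_iU(a_i)\Big\|\le\eta/\tau+L\tau\qquad(0<\tau\le r/2).$$

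*Proof.* Put $w=\sum t_iU(a_i)$. For every $y$,
$$0\le\sum_i t_i\langle U(y)-U(a_i),y-a_i\rangle=\langle U(y)-w,y-z\rangle+\tfrac12\sum_{i,l}t_it_l\langle U(a_i)-U(a_l),a_i-a_l\rangle .$$
Take $y=z-\tau v$ with $\|v\|=1$ and use the Lipschitz bound. ∎

**Lemma 2.4.** *Suppose each of the functions $\pi_n:X\to[0,\infty)$ has infimum zero on the unit sphere of every closed subspace of finite codimension. Then there are unit vectors $u_n\rightharpoonup0$, with mutual distances at least $1$, such that $\pi_n(u_n)<1/n$ and*
$$\sum_{i=1}^k|a_i|\le2^k\Big\|\sum_{i=1}^ka_iu_{n+i}\Big\|\qquad\text{for all }n,k\text{ and }a\in\mathbb R^k. \tag{2.5}$$

*Proof.* Starting with $\Theta_0=\emptyset$, choose a unit vector $u_n$ annihilated by $\Theta_{n-1}$ with $\pi_n(u_n)<1/n$. Then choose a finite set $\Theta_n\supset\Theta_{n-1}$ of unit functionals that contains a functional $u_n^*$ with $u_n^*(u_n)=1$ and satisfies $\max_{u^*\in\Theta_n}|u^*(w)|\ge\|w\|/2$ on $\operatorname{span}(u_1,\dots,u_n)$.

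A weak subsequential limit of $(u_n)$ lies in the closed span of the sequence and is annihilated by every $\Theta_n$, so it is zero. By reflexivity, $u_n\rightharpoonup0$. For $l<n$ we have $u_l^*(u_l-u_n)=1$. Finally, applying $u^*_{n+l}$ to $w=\sum a_iu_{n+i}$ gives $|a_l|\le\|w\|+\sum_{i<l}|a_i|$, which implies (2.5). ∎

## 3. Characterizations of LP well-posedness without a gap function

In this section (H1)–(H5) hold and $m$ is quasi-analytic. For $N\ge2$, $\Gamma\subset I\cup J$ and $x$ near $\Omega$, put
$$Q_N(x,\lambda,\Gamma;u)=\|DA_\lambda(x)u\|+\sum_{k=2}^N\Big(|\langle D^{k-1}A_\lambda(x)u^{k-1},u\rangle|+\sum_{j\in\Gamma}|D^kc_j(x)u^k|\Big).$$

**Definition 3.1.** The *order* $\nu(x,\lambda)$ of a $0$-triple $(x,\lambda,\mu)$ is the least $N\ge2$ for which $Q_N(x,\lambda,\Gamma(x);\cdot)$ has a positive infimum on the unit sphere of some closed subspace of finite codimension. If there is no such $N$, the order is $\infty$.

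The distance from a weakly null sequence to such a subspace tends to zero. Hence, if $\nu(x,\lambda)\le N$, there is $\gamma>0$ with
$$\liminf_n Q_N(x,\lambda,\Gamma(x);u_n)\ge\gamma\qquad\text{whenever }\|u_n\|=1,\ u_n\rightharpoonup0. \tag{3.1}$$

**Proposition 3.1.** *If a $0$-triple $(x,\lambda,\mu)$ has infinite order, then $\alpha(T(\varepsilon))\ge2\rho(x)$ for every $\varepsilon>0$.*

*Proof.* Fix $\varepsilon>0$ and $0<r'<r<\rho(x)$. The map $\Psi=(A_\lambda,(c_j)_{j\in\Gamma(x)})$ is $m$-regular, hence Lipschitz, on $B(x,r)$. Choose $(u_n)$ by Lemma 2.4 with $\pi_n=Q_{n+1}(x,\lambda,\Gamma(x);\cdot)$.

*Step 1: $\Psi(x+v_n)\to\Psi(x)$ for $v_n=\pm(r/2)u_n$.* Every derivative at $s=0$ of
$$s\mapsto\langle A_\lambda(x+sv_n)-A_\lambda(x),v_n\rangle,\qquad s\mapsto c_j(x+sv_n)-c_j(x)\quad(j\in\Gamma(x))$$
tends to zero. For the first derivative of $c_j$ this follows from $v_n\rightharpoonup0$. By Lemma 2.2, the values at $s=1$ tend to zero. This settles the components $c_j$.

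Lemma 2.3, applied to the points $x$ and $x+v_n$, now gives for fixed $s\in(0,1)$
$$A_\lambda(x+sv_n)-A_\lambda(x)-s\big(A_\lambda(x+v_n)-A_\lambda(x)\big)\to0 .$$
Since $DA_\lambda(x)v_n\to0$, Taylor's formula gives $\limsup_n\|A_\lambda(x+sv_n)-A_\lambda(x)\|=O(s^2)$. Dividing by $s$ and letting $s\downarrow0$ proves the claim.

*Step 2: passage to subspaces.* Fix $k$ and let $\Sigma_n$ be the sphere of radius $r'$ about $0$ in the $k$-dimensional space $\operatorname{span}(u_{n+1},\dots,u_{n+k})$. Let $w_n\in\Sigma_n$ be arbitrary. By (2.5), $w_n\rightharpoonup0$, and
$$sw_n\in\operatorname{conv}\{\pm(r/2)u_{n+i}:1\le i\le k\}\qquad(0\le s\le2^{-k-1}).$$
For these $s$, Step 1 and Lemma 2.3 give $A_\lambda(x+sw_n)\to A_\lambda(x)$. Also $c_j(x+sw_n)\to c_j(x)$ for $j\in\Gamma(x)$: convexity and Step 1 give the upper bound, and the tangent inequality at $x$ gives the lower bound. Lemma 2.2 yields
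$$\Psi(x+w_n)\to\Psi(x). \tag{3.2}$$

*Step 3: $d(x+w_n,T(\varepsilon))\to0$.* By (3.2), (2.2) and complete continuity of $b_j$, we have $\limsup g_j(x+w_n)\le0$ for all $j\in I\cup J$. By (H4) there are $z_n\in X_2$ with $\|z_n-x-w_n\|\to0$. Then $z_n\rightharpoonup x$, $z_n\in B(x,r)$ for large $n$, and $\Psi(z_n)\to\Psi(x)$. The same reasoning applied to $z_n$ gives $d(g(z_n),K)\to0$.

By (H1), choose $\lambda_n\in\Lambda(z_n)$ with $\lambda_n\to\lambda$. Suppose that along a subsequence there are $y_n\in S(z_n)$ with $\lambda_n\cdot f(z_n,y_n)<-\varepsilon$. By (H3) we may assume $y_n\rightharpoonup y$, and weak lower semicontinuity gives $y\in S(x)$. For $0<s\le1$, convexity and (2.1) imply
$$\lambda_n\cdot f(z_n,y_n)\ge\langle A_{\lambda_n}(z_n),y_n-z_n\rangle+s^{-1}\lambda_n\cdot G\big(z_n,z_n+s(y_n-z_n)\big).$$
Put $y^s=x+s(y-x)\in S(x)$. Since $A_{\lambda_n}(z_n)\to A_\lambda(x)$ in norm and $\lambda\cdot f(x,y^s)\ge0$, we get
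$$-\varepsilon\ge\langle A_\lambda(x),y-x\rangle+s^{-1}\lambda\cdot G(x,y^s)\ge\langle A_\lambda(x),y-x\rangle-s^{-1}\lambda\cdot F(x,y^s).$$
The last expression tends to zero as $s\downarrow0$, a contradiction. Thus $z_n\in T(\varepsilon)$ for large $n$.

*Step 4: the antipodal argument.* Suppose $T(\varepsilon)$ is covered by nonempty sets $V_1,\dots,V_k$ of diameter at most $D$, and use this $k$ in Step 2. Since $(w_n)$ was arbitrary,
$$\eta_n:=\sup_{w\in\Sigma_n}d(x+w,T(\varepsilon))\to0.$$
The $k$ closed sets $\{w\in\Sigma_n:d(x+w,V_i)\le\eta_n\}$ cover a $(k-1)$-dimensional sphere. By the Lusternik–Schnirelmann–Borsuk theorem, one of them contains an antipodal pair. Hence $2r'\le D+2\eta_n$. Let $n\to\infty$ and then $r'\uparrow\rho(x)$. ∎

The next estimate is used both for the characterization and for the rate.

**Lemma 3.1.** *Fix $N\ge2$, $0<r\le1$ and $L\ge1$. Let $(x_n,\lambda_n,\mu_n)$ be $\varepsilon_n$-triples such that*
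$$\varepsilon_n\to\varepsilon\le r^2/4,\qquad x_n\rightharpoonup x,\qquad(\lambda_n,\mu_n)\to(\lambda,\mu),\qquad\|x_n-x\|\to\delta\in(0,L].$$
*Assume that $|\lambda|,|\mu|\le L$, and that $A$ and the $c_j$ are smooth near $B(x,r)$, with derivatives of orders $0,\dots,N+1$ bounded by $L$ on that ball. For $\Gamma\subset I\cup J$ and $0<t\le\frac12\min\{\delta,r\}$, put*
$$u_n=\frac{x_n-x}{\|x_n-x\|},\qquad\Delta=\varepsilon+\sum_{j\in\Gamma}|g_j(x)|,\qquad\omega=\Delta t^{-N}+t .$$
*Then*
$$\limsup_nQ_N(x,\lambda,\Gamma;u_n)\le\kappa(\omega+\omega^{1/4}),$$
*where $\kappa$ depends only on $N,r,L,R,p$ and $|I\cup J|$.*

*Proof.* The letter $\kappa$ denotes constants with this dependence. Taylor's formula and equivalence of norms on polynomials of degree at most $l$ show that, for $\theta\in C^{l+1}[0,t]$ and $k\le l\le N$,
$$|\theta^{(k)}(0)|\le\kappa t^{-k}\big(\|\theta\|_\infty+t^{l+1}\|\theta^{(l+1)}\|_\infty\big). \tag{3.3}$$

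The operator $P=A_\lambda+\sum_{j\in I}\mu_jDc_j$ is monotone. For $j\in I$, convexity and $g_j(x_n)\le0$ give
$$h_j(x_n,y)\le Dc_j(y)(y-x_n)+b_j(x_n,y)-b_j(x_n,x_n).$$
Insert this into (2.4). By complete continuity, every sequence $y_n\rightharpoonup x$ in $B(x,r)$ satisfies
$$\liminf_n\langle P(y_n),y_n-x-\delta u_n\rangle\ge-\kappa\varepsilon. \tag{3.4}$$
Monotonicity gives $\liminf\langle P(y_n),y_n-x\rangle\ge0$. A convex combination of these two inequalities yields
$$\liminf_n\langle P(y_n),y_n-x-tu_n\rangle\ge-\kappa\varepsilon. \tag{3.5}$$

*The scalar terms.* Put $a_n(s)=\langle A_\lambda(x+su_n)-A_\lambda(x),u_n\rangle$. Use (3.4) with $y_n=x+tu_n$, and note that $\delta-t\ge t$. For $0\le s\le t$,
$$0\le a_n(s)\le\langle P(x+tu_n)-P(x),u_n\rangle\le\kappa\varepsilon/t+o(1).$$
By (3.3) with $l=N-1$, we have $\limsup|a_n^{(k-1)}(0)|\le\kappa\omega$ for $2\le k\le N$.

*The constraint terms.* For $j\in\Gamma$, the function
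$$\theta_{j,n}(s)=c_j(x+su_n)-c_j(x)-sDc_j(x)u_n$$
is nonnegative, and nondecreasing for $s\ge0$. At $s=\|x_n-x\|$ it equals $g_j(x_n)-g_j(x)+o(1)\le\Delta+o(1)$. By (3.3) with $l=N$, we have $\limsup|D^kc_j(x)u_n^k|\le\kappa\omega$ for $2\le k\le N$.

*The linear term.* Pass to a subsequence realizing $\limsup\|DP(x)u_n\|$. Choose unit vectors $w_n$ norming $DP(x)u_n$, and assume $w_n\rightharpoonup w$. The vectors $v_n=(w_n-w)/2$ are weakly null and lie in the unit ball, and
$$\langle DP(x)u_n,v_n\rangle=\tfrac12\|DP(x)u_n\|+o(1).$$
For $0<\tau\le r/2$, take $y_n=x+tu_n-\tau v_n$ in (3.5). Since $\|P(y_n)-P(x)-tDP(x)u_n\|\le\kappa(\tau+t^2)$, we obtain
$$\limsup\|DP(x)u_n\|\le\kappa(\varepsilon/\tau+\tau+t^2)/t .$$
Choose $\tau=\sqrt\varepsilon$, or let $\tau\downarrow0$ if $\varepsilon=0$. The resulting bound is at most $\kappa(\omega^{1/2}+\omega)$.

All summands of $DP(x)$ are positive semidefinite, so $\mu_jD^2c_j(x)u_n^2\le\|DP(x)u_n\|$. The Cauchy–Schwarz inequality for $D^2c_j(x)$ gives $\|\mu_jD^2c_j(x)u_n\|^2\le L^2\|DP(x)u_n\|$. Subtracting these terms from $DP(x)u_n$ yields $\limsup\|DA_\lambda(x)u_n\|\le\kappa(\omega+\omega^{1/4})$. ∎

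**Theorem 3.1.** *Assume (H1)–(H5) with a quasi-analytic weight, and suppose $T(\varepsilon)\ne\emptyset$ for all $\varepsilon>0$, as is necessary for well-posedness. The following are equivalent.*

(a) *(VQEP) is well-posed.*

(b) *$\alpha_0=0$.*

(c) *$\alpha_0<\infty$, and $\alpha_0<2\rho(x)$ for every $x\in\Omega$.*

(d) *$T(\varepsilon_0)$ is bounded for some $\varepsilon_0>0$, and every $0$-triple has finite order.*

*In particular, (VQEP) is well-posed if $\alpha(T(\varepsilon_0))<2\rho$ for one $\varepsilon_0>0$.*

*Proof.* (a)⇒(b). If $\alpha_0>2s>0$, we can choose $x_n\in T(1/n)$ at distance greater than $s$ from $x_1,\dots,x_{n-1}$. This sequence has no convergent subsequence.

(b)⇒(c) holds because $\rho(x)>0$, and (c)⇒(d) follows from Proposition 3.1.

(d)⇒(a). Let $x_n\in T(\varepsilon_n)$ with $\varepsilon_n\to0$. Such sequences exist and are bounded. By Lemma 2.1, after extraction, associated triples satisfy $x_n\rightharpoonup x$ and $(\lambda_n,\mu_n)\to(\lambda,\mu)$, where $(x,\lambda,\mu)$ is a $0$-triple. Thus $x\in\Omega$.

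We may assume $\|x_n-x\|\to\delta$. If $\delta>0$, apply Lemma 3.1 with $N=\nu(x,\lambda)$, $\Gamma=\Gamma(x)$, small $r$ and large $L$. Here $\Delta=0$, so letting $t\downarrow0$ contradicts (3.1). Hence $x_n\to x$. ∎

**Corollary 3.1.** *Assume (H1)–(H4), and let $F$ and all $c_j$ be continuous polynomials. Suppose that, for each $j$, either $c_j\equiv0$, or $j\in J$ and $g_j\ge0$ on $X$. Then (VQEP) is well-posed if and only if all the sets $T(\varepsilon)$, $\varepsilon>0$, are nonempty and one of them is bounded.*

*Proof.* (H5) holds with $m_k\equiv1$. For $x\in\Omega$, every $j\notin\Gamma(x)$ has $c_j\equiv0$. Thus $\rho=\infty$. ∎

**Remark 3.1.** In [8], type II sequences must also satisfy $f(x_n,y_n)-\varepsilon_ne(x_n)\in-C(x_n)$ for some $y_n\in S(x_n)$. Here $y_n=x_n$ works, so types I and II coincide.

The two non-generalized types use $d(x,X_0)$ in place of $d(g(x),K)$. Suppose these two residuals tend to zero along the same bounded sequences in $X_2$. Then Theorem 3.1 also holds for these types and their approximate solution sets. Indeed, (a)⇒(b) does not depend on the residual, and the sequences in Step 3 and in (d)⇒(a) are bounded.

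## 4. The gap function, rates of decay, and sharpness

The scalarization of Chen, Yang and Yu [21] is
$$\xi(x,v)=\inf\{t:v\in te(x)-C(x)\}=\max_{\lambda\in\Lambda(x)}\lambda\cdot v .$$
On $X_2$, consider the gap function of [8] and the total residual,
$$\phi(x)=\sup_{y\in S(x)}\{-\xi(x,f(x,y))\},\qquad\psi(x)=\max\{\phi(x),d(g(x),K)\}.$$
Then $T(\varepsilon)=\{x\in X_2:\psi(x)\le\varepsilon\}$. Under the assumptions of Corollary 3.1, well-posedness is therefore equivalent to
$$\inf_{X_2}\psi=0\qquad\text{and}\qquad\liminf_{x\in X_2,\ \|x\|\to\infty}\psi(x)>0, \tag{4.1}$$
where the lower limit is $\infty$ if $X_2$ is bounded.

To estimate the sublevel sets of $\psi$, we use the following strict complementarity condition.

**(SC)** For every $0$-triple $(x,\lambda,\mu)$ and every $j\in\Gamma(x)$, either $j\in I$ and $\mu_j>0$, or $j\in J$ and $g_j\ge0$ on $X$.

This places no restriction on constraints with $c_j\equiv0$, and it holds automatically in Corollary 3.1.

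**Theorem 4.1.** *Assume (H1)–(H5) with a quasi-analytic weight, and (SC). Let (VQEP) be well-posed, and let $N$ be the supremum of the orders of its $0$-triples.*

(i) *$N$ is a finite even integer. If $F$ and all $c_j$ are polynomials of degree at most $d$, where $d\ge2$, then $N\le d$.*

(ii) *$\alpha(T(\varepsilon))=O(\varepsilon^{1/N})$ as $\varepsilon\downarrow0$.*

(iii) *If $F(x,y)=\Phi(y)-\Phi(x)$ and $\Gamma(x)\cap I=\emptyset$ for all $x\in\Omega$, then also $\alpha(T(\varepsilon))\ge c\,\varepsilon^{1/N}$ for some $c>0$ and all small $\varepsilon$.*

*Proof.* (i) By well-posedness and Lemma 2.1, the $0$-triples form a norm compact set. On this set $\Gamma(x)$ is locally constant: inactive constraints remain inactive by continuity, and those in $\Gamma(x)$ remain active by (SC) and complementarity. Each $Q_k$ depends continuously on $(x,\lambda)$, uniformly for $\|u\|=1$. The order is finite by Theorem 3.1, so it is locally bounded and hence bounded. For polynomial data, $Q_k=Q_d$ when $k\ge d$.

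Suppose $N$ is odd, and take a triple of order $N$. Lemma 2.4 gives weakly null unit vectors with $Q_{N-1}(x,\lambda,\Gamma(x);u_n)\to0$. Define $a_n$ and $\theta_{j,n}$ by the formulas in the proof of Lemma 3.1, and let $\zeta_n(s)$ be $sa_n(s)$ or $\theta_{j,n}(s)$ with $j\in\Gamma(x)$. For small $s$ of either sign,
$$0\le\zeta_n(s)=o(1)+\zeta_n^{(N)}(0)s^N/N!+O(|s|^{N+1}),$$
with the last term uniform in $n$. Using both signs, letting $n\to\infty$ and then $s\to0$, we get $\zeta_n^{(N)}(0)\to0$. Thus $Q_N(x,\lambda,\Gamma(x);u_n)\to0$, contrary to (3.1).

(ii) If the estimate fails, there are $\varepsilon_i\to0$ such that the numbers $\alpha_i=\alpha(T(\varepsilon_i))$, $i\geq1$, are finite and positive and $\varepsilon_i/\alpha_i^N\to0$. By well-posedness, $\alpha_i\to0$.

The set $T(\varepsilon_i)$ contains a sequence $(x_n^i)_n$ with mutual distances at least $\alpha_i/3$. Attach multipliers by Lemma 2.1 and extract so that, as $n\to\infty$,
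$$x_n^i\rightharpoonup x^i,\qquad(\lambda_n^i,\mu_n^i)\to(\lambda^i,\mu^i),\qquad\|x_n^i-x^i\|\to\delta_i .$$
Separation gives $\delta_i\ge\alpha_i/6$. Infinitely many $x_n^i$ lie in one set of diameter at most $2\alpha_i$, whose closed convex hull contains $x^i$. Hence $\delta_i\le2\alpha_i$.

For each $i$, choose one of these triples at distance $o(1)$ from $(x^i,\lambda^i,\mu^i)$. Applying well-posedness and Lemma 2.1 to the chosen triples, we may assume that $(x^i,\lambda^i,\mu^i)$ converges in norm to a $0$-triple $(\bar x,\bar\lambda,\bar\mu)$. Put $\Gamma=\Gamma(\bar x)$.

We claim that $|g_j(x^i)|=O(\varepsilon_i)$ for $j\in\Gamma$. For $j\in J$, (SC) and Lemma 2.1 give $0\le g_j(x^i)\le\varepsilon_i$. For the other indices, take $y=x^i$ in (2.4) and let $n\to\infty$:
$$\sum_{j\in I}\mu_j^ig_j(x^i)\ge-\varepsilon_i(1+\delta_i/R).$$
Every summand is nonpositive, and $\mu_j^i\to\bar\mu_j>0$ for $j\in\Gamma\cap I$. The claim follows.

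For large $i$, Lemma 3.1 applies at $x^i$ with $t=\delta_i/2$ and with $r,L$ independent of $i$. Here $\omega=O(\varepsilon_i/\alpha_i^N+\alpha_i)\to0$. Thus the normalized differences $u_n^i$ satisfy
$$\limsup_nQ_N(x^i,\lambda^i,\Gamma;u_n^i)\to0\qquad(i\to\infty).$$
But $Q_N(x^i,\lambda^i,\Gamma;\cdot)\to Q_N(\bar x,\bar\lambda,\Gamma;\cdot)$ uniformly on the unit sphere. This contradicts (3.1).

(iii) Take a $0$-triple $(x,\lambda,\mu)$ of order $N$. Choose $(u_n)$ by Lemma 2.4 with $\pi_n=Q_{N-1}(x,\lambda,\Gamma(x);\cdot)$, or with $\pi_n=0$ if $N=2$. Here $A_\lambda=D(\lambda\cdot\Phi)$. By Taylor's formula and (2.2), there is $\kappa>0$ such that, for all small $t>0$, the points $z_n=x+tu_n$ satisfy
$$\limsup_n\lambda\cdot\Phi(z_n)\le\lambda\cdot\Phi(x)+\kappa t^N,\qquad
\limsup_ng_j(z_n)\le\begin{cases}\kappa t^N,&j\in\Gamma(x),\\0,&j\notin\Gamma(x).\end{cases}$$
Since $\Gamma(x)\cap I=\emptyset$, (H4) allows us to change $z_n$ by a norm null sequence so that $z_n\in X_2$. The estimates persist.

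Choose $\lambda_n\in\Lambda(z_n)$ tending to $\lambda$. Any sequence $y_n\in S(z_n)$ is bounded, and its weak subsequential limits $y$ lie in $S(x)$. Along such a subsequence, the tangent inequality at $y$ gives $\liminf\lambda_n\cdot\Phi(y_n)\ge\lambda\cdot\Phi(y)$. Therefore
$$\liminf\lambda_n\cdot f(z_n,y_n)\ge\lambda\cdot f(x,y)-\kappa t^N\ge-\kappa t^N .$$
It follows that $z_n\in T(2\kappa t^N)$ for large $n$. The $u_n$ have mutual distances at least $1$, so $\alpha(T(2\kappa t^N))\ge t$. ∎

**Example 4.1.** Let $X=W_0^{1,4}(0,1)$ with $\|x\|=\|x'\|_4$, and take $C(x)=\mathbb R^p_+$, $e(x)=(1,\dots,1)$ and $J=\emptyset$. Put
$$f_i(x,y)=\int_0^1a_i\big((y')^4-(x')^4\big)\,ds+\int_0^1k_i(s,x)(y-x)\,ds,$$
$$S(x)=\Big\{y\in B(x,1):\max y\le1+\Big|\int_0^1x\,ds\Big|\Big\}.$$
Here $a_i\in L^\infty$, $a_i\ge1$, and the $k_i$ are bounded and continuous with $k_i(s,0)=0$.

The second integral and the constraint are completely continuous. In (H4), $y=0$ is a Slater point, and a point violating the constraint by $\eta$ enters $X_2$ after division by $1+\eta$. Testing with $y=x-x/\|x\|$ for large $\|x\|$ shows that $T(\varepsilon)$ is bounded. The point $0$ is a solution, and its triples have order $4$.

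Hence the problem is well-posed, and $\alpha(T(\varepsilon))$ has exact order $\varepsilon^{1/4}$. Note that $DA_\lambda(0)=0$ is not Fredholm.

We now turn to sharpness. Unless stated otherwise, take $X=\ell_2$ with basis $(\mathbf e_n)$, $p=1$, $C(x)=\mathbb R_+$, $e(x)=1$, $J=\emptyset$, $S(x)=B(x,1)$ and $f(x,y)=F(x,y)=\Phi(y)-\Phi(x)$. For this $S$ and convex $\Phi\ge\Phi(0)=0$,
$$\frac{\Phi(x)}{\max\{1,\|x\|\}}\le\phi(x)\le\Phi(x). \tag{4.2}$$
Put $q(x)=\sum_k4^{-k}x_k^2$.

**Proposition 4.1.** *Let $m$ be a weight that is not quasi-analytic. For every $r>0$ there is a solvable problem satisfying (H1)–(H5) and (SC) with $\rho=\infty$ and $\alpha_0=2r$. There is also a well-posed problem satisfying these hypotheses for which $\alpha(T(\varepsilon))$ is not $O(\varepsilon^\vartheta)$ for any $\vartheta>0$.*

*Proof.* Let $r\ge0$. Translate the compactly supported function $\chi$ from the Denjoy–Carleman theorem so that $\min\operatorname{supp}\chi=r^2$. Let $\beta''=\chi$, with $\beta=0$ on $(-\infty,r^2]$. Then $\Phi(x)=\beta(\|x\|^2)$ is convex and $A(x)=2\beta'(\|x\|^2)x$.

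We have $|\beta^{(l+1)}|\le H^{l+1}l!m_l$ for some $H\ge1$. The $k$th derivative at $0$ of $t\mapsto\beta'(a+bt+ct^2)$ is therefore bounded in absolute value by
$$H^{k+1}k!\,m_k\sum_{i\le k/2}\binom{k-i}{i}|b|^{k-2i}|c|^i .$$
By the Leibniz rule, $A$ is $m$-regular on every ball, so $\rho=\infty$.

The function $\beta$ is positive on $(r^2,\infty)$ and eventually affine with positive slope. By (4.2),
$$B(0,r)=\Omega\subset T(\varepsilon)\subset B(0,r+o(1)).$$
A ball of radius $r$ has measure $2r$, so $\alpha_0=2r$. If $r=0$, the problem is well-posed. In that case $\alpha(T(\beta(t^2)))\ge2t$, while $\beta(t^2)=O(t^k)$ for every $k$. ∎

**Example 4.2 (the threshold is attained).** Let $\Phi=q$, $R=\infty$ and $S(x)=\{y:\|y\|^2-r^2\le0\}$. Then $\Omega=\{0\}$ and $\rho=r$. Since $\phi(r\mathbf e_n)\to0$, the problem is not well-posed. Theorem 3.1 and the inclusion $T(\varepsilon)\subset B(0,r)$ give $\alpha(T(\varepsilon))=2\rho$ for all $\varepsilon>0$. Thus the constant 2 cannot be increased, and the inequality must be strict.

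**Example 4.3 (limits of the boundedness test).** In each of the following cases the sets $T(\varepsilon)$ are nonempty and bounded, but the problem is not well-posed.

(i) *Analyticity without uniform bounds on large balls.* Let
$$\Phi(x)=\|x\|^2-1+\sqrt{(\|x\|^2-1)^2+q(x)}.$$
The radicand never vanishes, so $\Phi$ is real-analytic on $X$. It is convex because $u+\sqrt{u^2+q(x)}$ is jointly convex and nondecreasing in $u$. Boundedness follows from (4.2), while $\Phi(\mathbf e_n/2)\to0$.

(ii) *No monotonicity.* For $F(x,y)=(\|x\|^2-r^2)\langle x,y-x\rangle$ we have $\phi(x)=\big|\|x\|^2-r^2\big|\,\|x\|$. Here $\alpha_0=2r$ can be any positive number.

(iii) *Infinitely many criteria.* Replace $\mathbb R^p$ by $\ell_\infty$ with its positive cone and $e=(1,1,\dots)$, and let $f_k(x,y)=\|y-\mathbf e_k\|^2-\|x-\mathbf e_k\|^2$. Every $\mathbf e_k$ is a solution. For $x\neq0$, the test point $y=x-x/\|x\|$ gives $f_k(x,y)\le3-2\|x\|$ for all $k$, which proves boundedness.

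**Example 4.4 ((SC) cannot be omitted from Theorem 4.1).** Let $\Phi=q$, $R=\infty$, $a=(1/k)_{k\geq1}$ and $S(x)=\{y:\|y\|^2\le2\langle a,y\rangle\}$. The only solution is $0$, where the constraint is active with multiplier zero. The order is $2$, so the problem is well-posed by Theorem 3.1. For $n>k\ge2$, however, $(\mathbf e_k+\mathbf e_n)/k\in T(4^{-k})$. Hence $\alpha(T(4^{-k}))\ge\sqrt2/k$, which excludes every power rate.

**Remark 4.1.** (i) The equivalence of (a) and (b) in Theorem 3.1 is the criterion of [8, Theorem 3.2]. On the class considered here, (c) weakens the condition to be verified, and Theorem 4.1 strengthens its consequence under (SC). Remark 3.1 gives the corresponding threshold for [8, Theorem 3.3].

(ii) For the problems of Corollary 3.1, (4.1) turns the finite-dimensional sufficient condition of [8, Proposition 4.4(iii)] into a necessary and sufficient condition in infinite dimensions.

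(iii) The infimum $\rho$ may be zero, in which case the pointwise form (c) must be used. We make no claim for nonreflexive spaces, or for constraints outside (H3), such as general pointwise bounds in $L^2$.
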